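# Asymptotically sharp variance exponents for stratification by simplex bisection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The adaptive stratified sampling method of Pettersson and Krumscheid refines a simplex stratification of the $n$-cube by cutting strata through edge midpoints. We determine, to leading order as $n\to\infty$, the best exponent that any sequence of such cuts can achieve for two basic classes of known integrands. As the number $M$ of strata grows, the optimal variance is reduced by the factor $M^{-(1+o(1))(\log_2 n)/n}$ for every non-constant affine function. For a jump across almost every hyperplane the factor is $M^{-(2+o(1))(\log_2 n)/n}$, provided that a fixed positive fraction of the samples is allocated optimally. Under the same proviso, the optimal exponent for a hyperspherical jump is $(4+o(1))/n$. This is twice the Cartesian exponent, and arbitrary convex strata do no better to leading order. In contrast, greedy splitting with proportional allocation and exact variances has exponent at most $4/n$ for a coordinate function, so it misses the optimal exponent by an unbounded factor.

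## 1 Introduction

The efficiency of stratified sampling depends on how closely the strata follow the level sets of the integrand. Pettersson and Krumscheid [14] adapt the strata by repeated bisection of hyperrectangles or simplices. They select each cut greedily and distribute the samples by a hybrid of proportional and optimal allocation. Their analysis of the convergence rate concerns uniform Cartesian stratifications. With $M$ strata in $n$ dimensions it gives a variance reduction of order $M^{-2/n}$, both for smooth functions and, unless the allocation is purely proportional, for a jump across a regular hypersurface [14, Lemma 3].

Simplices can change their orientation under refinement, which suggests that much more is possible. Indeed, finitely many freely chosen simplices resolve a planar jump exactly. A midpoint bisection, however, offers only $n(n+1)/2$ cuts, and both halves have to be kept. We ask how much variance reduction these cuts can deliver when they are chosen in the best possible way.

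Related results concern other geometries or the plane. For greedy hyperrectangular trees and linear integrands, Chopin, Wang and Gerber [3] obtain an exponent of order $1/n$ when all variables are active. Davydov [5] showed that piecewise constants on unrestricted convex partitions approximate twice differentiable functions with error $M^{-2/(n+1)}$; see also [6]. This corresponds to the variance exponent $4/(n+1)$. Anisotropic midpoint bisection of triangles was studied in [4, 12]. The closest precursor of our lower bounds is a negative result of Mirebeau [11, Sect. 9.3] on midpoint bisection for discontinuous functions in the plane. To our knowledge, the dependence of the best bisection exponent on the dimension has not been determined before.

We show that its order is $(\log n)/n$ for affine functions and for almost all planar jumps, and we find the leading constants (Theorems 1 and 2). The lower bounds apply to every splitting rule. The matching construction bisects edges whose endpoint values nearly cancel. Its pairing and resampling steps are borrowed from the differencing method of Karmarkar and Karp [8]. Two additional difficulties arise here: the vertex values are not random, and a bisection removes only one of the two paired values. Combining the construction with the two-step scheme of [5], we asymptotically double the Cartesian exponent for $C^2$ functions and for jumps across their regular level sets (Theorem 3).

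The three theorems require $n$ to exceed a very large absolute constant. They describe the best available stratifications, and the function that defines the integrand is treated as known.

Section 2 fixes the setting. Section 3 contains the lower bounds and the example for greedy splitting. The construction is given in Section 4 and converted into rates in Section 5. Section 6 concludes.

## 2 Stratification by bisection

### 2.1 Definitions and variance formulas

Let $n\ge2$, $m=n+1$, and let $\mathbf Y$ be uniformly distributed on $\mathfrak U=[0,1]^n$. A *bisection* of a simplex along an edge produces two simplices of equal volume, in which the midpoint of the edge replaces one or the other endpoint. A *bisection stratification* $\mathcal S$ is obtained by finitely many bisections from a Kuhn decomposition of $\mathfrak U$ into $n!$ simplices, as in [14, Sect. 4]. The *depth* of a stratum is the number of bisections that led to it.

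Let $p_S$ be the volume of $S\in\mathcal S$, and let $\sigma_S^2$ be the variance of $f(\mathbf Y)$ given $\mathbf Y\in S$. The hybrid estimator of [14] allocates a fraction $\alpha\in[0,1]$ of its $N$ samples optimally and the rest proportionally. As in that work, sample sizes are treated as real numbers. The variance $V_\alpha$ of the estimator is given by

$$
NV_\alpha=\sum_{S:\,\sigma_S>0}\frac{p_S\sigma_S^2}{1-\alpha+\alpha\sigma_S/\sum_Tp_T\sigma_T}.
$$

In particular,

$$
NV_0=\sum_Sp_S\sigma_S^2,\qquad NV_1=\Big(\sum_Sp_S\sigma_S\Big)^2,\qquad V_1\le V_\alpha\le\min\{V_0,V_1/\alpha\}.\tag{1}
$$

The bound by $V_0$ follows from convexity in $\alpha$, and the other statements are in [14, Sect. 2]. For $M\ge n!$ we define

$$
C_\alpha(f,M)=\min\{NV_\alpha:\ \mathcal S\text{ is a bisection stratification with }|\mathcal S|\le M\}.
$$

If $f$ is an indicator function, let $e_S$ be the smaller of the volumes of $S\cap\{f=0\}$ and $S\cap\{f=1\}$. Then

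$$
e_S\le p_S\sigma_S,\qquad e_S/2\le p_S\sigma_S^2\le p_S\sigma_S.\tag{2}
$$

We put

$$
\lambda_n=\frac{\log_2n}{n},\qquad\eta_n=\frac{\ln\ln n}{\sqrt{\ln n}}.
$$

Positive constants $c,C$ may depend on $n$, $f$ and $\alpha$, but not on $M$. Constants implied by $O(\cdot)$ are absolute.

### 2.2 Affine functions on a simplex

We describe a refinement by following the simplex that contains a uniform random point. Each bisection then has two equally likely *outcomes*, independently of the past, and the point remains uniform on the current simplex. The choice of edges may use auxiliary randomness. A bound on a probability or an expectation then also holds for some fixed value of that randomness, and hence for a deterministic partition.

Fix a non-constant affine function $\ell$. The *values* of a simplex $T$ are the values $a_0,\dots,a_n$ of $\ell$ at its vertices. Let $w=w(T)=\max a_i-\min a_i$ be their range and $\mu$ their average. Let $s$ be the standard deviation of $\ell$ on $T$.

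**Lemma 1.**

(a) *We have $w/(2m)\le s\le w$. If $\mathbf Y$ is uniform on $T$, the density of $\ell(\mathbf Y)$ is at most $1/s\le 2m/w$.*

(b) *Bisecting an edge whose values differ by $\Delta$ changes $\mu$ by $\pm\Delta/(2m)$. The average of $s^2$ over the two halves is $s^2-\Delta^2/(4m^2)$.*

(c) *The range of the values in any set of $k$ vertices can be halved by at most $k$ bisections within that set, whatever the outcomes.*

*Proof.* The barycentric coordinates of $\mathbf Y$ are distributed as $E_i/\sum_jE_j$, with independent standard exponential variables $E_i$. Hence $\ell(\mathbf Y)$ has mean $\mu$ and variance $s^2=\sum_i(a_i-\mu)^2/(m(m+1))$. This gives the bounds on $s$. The density is log-concave, and a log-concave density of variance $s^2$ is bounded by $1/s$ [9, Lemma 5.5]. Part (b) follows from the law of total variance.

For (c), let $w_0$ be the initial range of the set. Bisect an edge between a largest and a smallest value as long as the range exceeds $w_0/2$. The new value is the center of an interval of length at most $w_0$ that contains all current and later values of the set. It is therefore never selected again, so every step removes an original vertex. ∎

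## 3 Limits of variance reduction

### 3.1 Affine integrands

**Lemma 2.** *If $f=\ell$ is affine and non-constant, every bisection stratification with at most $M$ strata satisfies $\sum_Sp_S\sigma_S\ge cM^{-\kappa}$, where*

$$
\kappa=\frac{1+\ln\big(1+2\sqrt{m\ln m}\big)}{m\,(1-1/\ln m)\ln2}.
$$

*Proof.* Let $T_0\supset\dots\supset T_d$ be the successive simplices containing $\mathbf Y$, ending with its stratum. Let $s_t$ be the standard deviation of $\ell$ on $T_t$. Since a stratum of depth $d$ has volume at most $2^{-d}$,

$$
\mathbb Ed\le\sum_Sp_S\log_2(1/p_S)\le\log_2M.
$$

For $t<d$, let $\Delta_t$ be the difference of the values on the bisected edge, and put $r_t=\Delta_t/s_t$. Lemma 1(b) and Jensen's inequality give $\mathbb E[\ln(s_t/s_{t+1})\mid T_t]\ge r_t^2/(8m^2)$. With $G=\mathbb E\ln(s_0/s_d)$, we obtain

$$
\mathbb E\sum_{t<d}r_t^2\le8m^2G.\tag{3}
$$

Consider the potential

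$$
\Phi_t=\sum_{i=0}^n\ln|a_i(T_t)-\ell(\mathbf Y)|.
$$

A bisection replaces one value by a midpoint value $b_t$ at distance $\Delta_t/2$ from it. Thus

$$
\Phi_t-\Phi_{t+1}\le\ln\Big(1+\frac{\Delta_t}{2|b_t-\ell(\mathbf Y)|}\Big).
$$

Given $T_t$, the variable $2|b_t-\ell(\mathbf Y)|/s_t$ stochastically dominates a uniform variable on $[0,1]$, by Lemma 1(a). For $R=2\sqrt{m\ln m}$ it follows that

$$
\mathbb E[\Phi_t-\Phi_{t+1}\mid T_t]\le\int_0^1\ln\frac{1+r_t}{u}\,du=1+\ln(1+r_t)\le1+\ln(1+R)+\frac{r_t^2}{2R^2}.
$$

Summing and using (3) gives

$$
\mathbb E(\Phi_0-\Phi_d)\le(1+\ln(1+R))\log_2M+mG/\ln m.
$$

On the other hand, $\Phi_d\le m\ln(2ms_d)$ and $\mathbb E\Phi_0$ is finite, so $\mathbb E(\Phi_0-\Phi_d)\ge mG-C$. Hence $G\le\kappa\ln M+C$. Finally, $\sum_Sp_S\sigma_S=\mathbb Es_d\ge\exp(\mathbb E\ln s_d)\ge cM^{-\kappa}$. ∎

For large $n$, the exponent is $\frac12\lambda_n(1+O(\ln\ln n/\ln n))$. No arithmetic condition on the coefficients of $\ell$ is needed.

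### 3.2 Planar discontinuities

Some hyperplanes are resolved exactly by finitely many bisections. A lower bound for jumps must therefore allow exceptions. In what follows, "almost every" refers to Lebesgue measure on the $m$ coefficients of $\ell$.

**Lemma 3.** *Let $n\ge6$, $\beta=\log_2(8n)$ and $\kappa>(\beta+1)/(n-\beta)$. For almost every $\ell$ whose zero set meets the interior of $\mathfrak U$, there is $c>0$ with the following property. For $f=\mathbf 1_{\{\ell>0\}}$, every bisection stratification with at most $M$ strata satisfies $\sum_Se_S\ge cM^{-\kappa}$.*

*Proof.* By taking a countable union, we may fix $\gamma>0$ and consider only those $\ell$ for which $\{|\ell|\le t\}\cap\mathfrak U$ has volume at least $\gamma t$ for all $t\le1$. Constants in this proof may depend on $\gamma$ but not otherwise on $\ell$.

Put $t=M^{-\kappa}$, and suppose that some bisection stratification with at most $M$ strata satisfies

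$$
\sum_Se_S\le2^{-n-2}\gamma t.\tag{4}
$$

Let $v_S$ be the volume of $S\cap\{|\ell|\le t\}$. The strata with $v_S<\gamma t/(2M)$ contribute at most $\gamma t/2$ to $\sum v_S$. Those with $e_S\ge2^{-n}v_S$ contribute at most $\gamma t/4$. Hence some stratum $S$ has

$$
v_S\ge\gamma t/(2M),\qquad e_S<2^{-n}v_S.
$$

By symmetry, suppose that $e_S$ is the volume of $S\cap\{\ell<0\}$. Then all values of $S$ are at least $-t$. Otherwise, the midpoints between an offending vertex and the points of $S\cap\{|\ell|\le t\}$ would form a subset of $S\cap\{\ell<0\}$ of volume $2^{-n}v_S$.

The barycentric coordinates $\xi_i$ of a point in $S\cap\{|\ell|\le t\}$ satisfy $\sum_i\xi_i(a_i+t)\le2t$. Thus $\xi_i\le2t/a_i$ whenever $a_i>t$. There are at most $n$ such indices, and the joint density of at most $n$ barycentric coordinates is bounded by $n!$. It follows that

$$
\prod_{i=0}^n\max\{1,|a_i|/t\}\le 2^nn!\,\frac{p_S}{v_S}\le C\,\frac{p_SM}{t}.\tag{5}
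$$

Now fix $S$ and a small $\zeta>0$. The function $\max\{1,|x|\}^{-1-\zeta}$ is integrable on $\mathbb R$. By Markov's inequality, the vectors $(a_i)$ satisfying (5) have measure at most $Ct^m(p_SM/t)^{1+\zeta}$. The linear map from the coefficients of $\ell$ to $(a_i)$ has determinant $\pm n!\,p_S$. The corresponding functions $\ell$ therefore have measure at most $Ct^m(M/t)^{1+\zeta}$.

Since $p_S\ge\gamma t/(2M)$, the depth of $S$ is at most $\log_2(2M/(\gamma t))$. By Appendix A, there are at most $C(M/t)^\beta$ possible simplices $S$. The set of $\ell$ for which (4) can hold thus has measure at most

$$
Ct^{\,n-\beta-\zeta}M^{1+\beta+\zeta}.
$$

For small $\zeta$ this is a negative power of $M$. By the Borel–Cantelli lemma, for almost every $\ell$, (4) is possible for only finitely many $M=2^i$. The minimum of $\sum e_S$ is non-increasing in $M$, so the claim follows. ∎

### 3.3 Greedy splitting

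The greedy rule of [14, Sect. 3.2] performs the bisection with the largest immediate variance reduction.

**Lemma 4.** *Let $f(\mathbf y)=y_1$. Every stratification with $M$ strata produced by the greedy rule with $\alpha=0$ and exact variances satisfies $NV_0\ge NV_1\ge cM^{-4/n}$.*

*Proof.* By Lemma 1(b), the rule always bisects an edge between a largest and a smallest value. We continue this rule indefinitely beyond the final strata.

A Kuhn simplex has two distinct values. For the one containing $\mathbf Y$, the multiplicity $b$ of the upper value is uniform on $\{1,\dots,n\}$. Call the bisections performed until one of the two values disappears a *stage*. After a stage there are again two distinct values, and the range has been halved.

For $1\le i\le n$, the probability that the stage has length $i$ and removes the upper value is

$$
\frac1n\sum_{b=1}^i\binom{i-1}{b-1}2^{-i}=\frac1{2n}.
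$$

The same holds for the lower value. The new upper multiplicity is $i$ in the first case and $m-i$ in the second, so it is again uniform. Hence every stage has length at most $n$ and expected length $(n+1)/2$. The first $r$ stages therefore take more than $rn/2$ bisections with probability at least $1/n$.

Choose $r=\lceil(2/n)\log_2(2nM)\rceil$. The strata of depth greater than $rn/2$ have total volume at most $1/(2n)$. With probability at least $1/(2n)$, the stratum of $\mathbf Y$ has therefore not completed $r$ stages, and its range is at least $2^{-r}$. Lemma 1(a) and (1) finish the proof. ∎

## 4 Splitting by differencing

### 4.1 Outline of the algorithm

In this section and the next, $n$ exceeds a sufficiently large absolute constant. Set

$$
L=\lceil\log_2n\rceil,\quad\varepsilon=L^{-3},\quad K=\lceil\sqrt L\rceil,\quad j=\lceil2\log_2L\rceil,
$$

$$
k=\lfloor(1-\varepsilon)m/2^{j+1}\rfloor,\qquad q_t=\lfloor mL^{-8-4t}\rfloor\quad(0\le t\le K).
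$$

The algorithm has $K$ rounds. Each uses about $m$ bisections and contracts most values by a factor $B$, which is either

$$
B_1=\sqrt m\,L^{-8}\qquad\text{or}\qquad B_2=mL^{-16-4K}.
$$

Write $\delta=B^{-K}$. In both cases, $1/\varepsilon\le B\le q_{K-1}L^{-8}$.

An event is *negligible* if its probability is at most $\exp(-c_*L^2)$ for an absolute constant $c_*>0$. Since $K\ln m=O(L^{3/2})$, a union of $m^{O(K)}$ such events is negligible. Moreover, a negligible probability is less than $\delta^2$.

> **Algorithm 1.** Input: a simplex $T$ with range $w$.
>
> 1. Give almost all vertices nearly uniformly distributed values, and divide these vertices into *batches* within which the values are independent (Sect. 4.2).
> 2. For $t=1,\dots,K$:
>    - Choose a center $c_t$ (Sect. 4.4).
>    - In each batch, bisect edges whose values are nearly opposite about $c_t$, and form new batches from the midpoints (Sect. 4.3).
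>    - Contract the *residue*, that is, the set of vertices in no batch.

If one of the exceptional events specified below occurs, the algorithm stops at once, and we say that it *fails*.

Randomizing every vertex separately would cost more than all the rounds together. We therefore randomize only $k$ values and reuse them. Different batches will be dependent, but they never interact.

### 4.2 Initialization

*Step 1: populating both ends.* Divide the interval spanned by the values into thirds, assigning the division points to the middle third. If an outer third contains fewer than $k$ values, bisect edges joining the two outer thirds until one of them is empty. All midpoints fall in the middle third. We fail if this takes more than $4k$ bisections, which is negligible by Hoeffding's inequality. The range has now shrunk to at most $2/3$ of its size, and we repeat.

After $O(KL)$ repetitions, and thus $O(m)$ bisections, one of two things happens. Either the range is at most $\delta w$, in which case the algorithm *exits early*, or both outer thirds contain at least $k$ values. In the second case we take the current range, which is at most $w$, as the unit of length.

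*Step 2: three clusters.* Select $k$ vertices in each outer third, and call the other $m-2k$ vertices the *pool*. By Lemma 1(c), $O(m\ln L)$ bisections reduce the range within each of these three sets to at most $\varepsilon2^{-j}$. Let $a$, $b$ and $z$ be values from the lower set, the upper set and the pool. Put

$$
c_0=2^{-j}\frac{a+b}2+(1-2^{-j})z,\qquad h_0=2^{-j}\frac{b-a}2\ge\frac{2^{-j}}6,\qquad h_t=h_0B^{-t}.
$$

From now on we condition on everything that has happened so far.

*Step 3: random values.* Match the lower and upper sets into $k$ pairs. Bisect the edge of each pair $\lceil\log_2(1/(\varepsilon h_K))\rceil=O(KL)$ times, at a total cost of $O(m)$. The values of pair $r$ now span a uniformly chosen dyadic subinterval of their original interval. Draw $U_r$ uniformly from this subinterval. The variables $U_r$ are independent and uniform on the original intervals.

Give both vertices of pair $r$ the *nominal value* $U_r$. Pool vertices keep their true values as nominal values, and a midpoint receives the average of the nominal values of its edge. Nominal and true values then always differ by at most $\varepsilon h_K$.

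*Step 4: copying.* Call the vertices of pair $r$ the level-zero copies of family $r$. As long as there is a copy of level $i<j$, bisect an edge joining it to a pool vertex. The midpoint is a copy of level $i+1$ in the same family. Edges are chosen without regard to the $U_r$. The sum of the levels increases at every step, so there are at most $jm$ steps.

With an unlimited pool, each copy produces a geometric number of copies of the next level, supported on $\{1,2,\dots\}$ and with mean 2. Iterating the generating function $x/(2-x)$ shows that the $2k$ initial copies have independent geometric numbers of level-$j$ descendants, each with mean $2^j$. By Chernoff's bound, outside a negligible event:

- the final number of copies lies between $(1-2\varepsilon)m$ and $(1-\varepsilon/2)m$;
- every family has at most $4L^4$ members.

We fail otherwise. The number of copies never decreases, so on the good event the actual pool suffices.

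Form the $i$th *column* from the $i$th members of all families that have one. Divide each column into batches of size $q_0$, and put what is left over in the residue. This leaves at least $(1-3\varepsilon)m$ vertices in batches.

A level-$j$ copy in family $r$ has nominal value $2^{-j}U_r+(1-2^{-j})z'$. Here $z'$ is a convex combination of pool values, determined by the outcomes in Step 4. These outcomes are independent of the $U_r$. Given them, the nominal values in any one batch are

$$
c_0+h_0u_i,\qquad u_i\text{ independent and uniform on intervals with endpoints within }6\varepsilon\text{ of }\pm1.\tag{6}
$$

All values of the simplex are within $7h_0$ of $c_0$. Let $\mu_0$ be their average. Hoeffding's inequality, applied in each batch, shows that outside a negligible event

$$
|\mu_0-c_0|\le A\varepsilon h_0,\tag{7}
$$

where $A\ge1$ is an absolute constant. We fail if (7) does not hold.

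### 4.3 Differencing rounds

A center $c_t$ is *admissible* if $|c_t-c_{t-1}|\le2A\varepsilon h_{t-1}$. In round $t$, each batch of size $q=q_{t-1}$ is treated separately, using nominal values. For $t=1$ these have the distribution (6). For $t>1$ the procedure is designed for the distribution

$$
c_{t-1}+h_{t-1}u_i,\qquad u_i\text{ independent with density }(1-|u|)_+.\tag{8}
$$

*Resampling.* Let $\varphi=\frac12\mathbf 1_{[-1,1]}$ if $t=1$, and $\varphi(u)=(1-|u|)_+$ otherwise. Write the $i$th value as $c_t+h_{t-1}v_i$. Under (6) or (8), admissibility implies that the density of $v_i$ satisfies

$$
\varphi_i(v)\ge(1-\rho)\varphi(|v|+\rho),\qquad\rho=(2A+6)\varepsilon.
$$

For $b=1,2,\dots$, define *bin* $b$ by $2(b-1)/B\le|v|<2b/B$. On that bin set $\tilde\varphi(v)=(1-\rho)\varphi(2b/B+\rho)$. This even step function lies below every $\varphi_i$, is supported on at most $B$ bins, and has integral $1-O(\varepsilon)$.

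Retain vertex $i$ with probability $\tilde\varphi(v_i)/\varphi_i(v_i)$. The batch fails if fewer than $q(\int\tilde\varphi-\varepsilon)$ vertices are retained.

*Pairing.* Perform $L$ passes. In each pass and each bin, form as many disjoint pairs of opposite sign as possible among the retained vertices that are still present. Choose the pairs by vertex index, and bisect each pair once. Midpoints take no further part in the round.

Let $N_b$ be the initial number of retained vertices in bin $b$. The batch fails if, at any time, the numbers of positive and negative vertices remaining in some bin $b$ differ by more than $L\sqrt{N_b}$.

*Regrouping.* Divide the midpoints of each single pass into new batches of size $q_t$. All other vertices of the old batch join the residue. After all batches have been treated, use Lemma 1(c) to reduce the range of the true values in the residue to at most $h_t$.

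**Lemma 5.**

(a) *If admissible centers are fixed before Step 3, the event that some batch fails is negligible.*

(b) *For any admissible centers, the following holds after round $t$ unless the algorithm has failed. All batch vertices have true values within $2h_t$ of $c_t$. The residue has at least $\varepsilon m/2$ vertices and range at most $h_t$. The round uses at most $m+O(m/L)$ bisections.*

*Proof.* (a) Suppose that a batch has distribution (6) or (8). Retaining too few vertices is negligible by Hoeffding's inequality. Given the retained set, the $v_i$ are independent with density proportional to $\tilde\varphi$. Given also their bins, the signs are fair, the positions of the $|v_i|$ within the bins are uniform, and all these variables are independent.

In bin $b$, reveal first the signs and then the outcomes of the bisections. Each bisection removes a positive or a negative vertex with equal probability. The imbalance is therefore a simple random walk with at most $2N_b$ steps. It exceeds $L\sqrt{N_b}$ in absolute value with probability at most $2e^{-L^2/4}$. Thus failure of this batch is negligible.

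Neither failure nor the choice of pairs depends on the positions within the bins. A pair in bin $b$ has nominal values

$$
c_t+2h_t(b-1+W)\quad\text{and}\quad c_t-2h_t(b-1+W'),
$$

where $W,W'$ are independent and uniform on $[0,1]$. Its midpoint is $c_t+h_t(W-W')$. The pairs of one pass are disjoint. Conditionally on being formed, each new batch therefore has distribution (8) with $t$ in place of $t-1$.

With fixed centers, the descendants of a batch depend only on its values and on fresh randomness used for those descendants. For the purpose of a union bound, we may thus let every batch evolve regardless of (7) and of failures elsewhere. Induction along each line of descent shows that the preceding estimate applies to every batch that is formed. At most $Km$ batches are treated, which proves (a).

(b) Suppose that bin $b$ has $x$ remaining vertices before a pass. Then it has at most $(x+L\sqrt{N_b})/2$ afterwards. After $L$ passes, the number remaining in all bins is at most

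$$
2^{-L}q+L\sum_b\sqrt{N_b}\le2^{-L}q+L\sqrt{Bq}=O(\varepsilon q).
$$

Resampling discards $O(\varepsilon q)$ vertices, and regrouping discards at most $Lq_t=O(\varepsilon q)$. The residue therefore never has more than $O(K\varepsilon m)$ vertices. It has at least $\varepsilon m/2$ after Step 4 and never loses any.

Each pairing bisection replaces a retained vertex by a midpoint, so there are at most $m$ of them in a round. Contracting the residue takes $O(KL)$ halvings, and hence $O(K^2L\varepsilon m)=O(m/L)$ bisections. The location of the batch values follows from the formula for the midpoints. ∎

Including the initialization, the algorithm always stops within $D$ bisections, for an integer $D$ with

$$
Km\le D\le Km+O(m\ln L).\tag{9}
$$

### 4.4 Choice of the centers

In the next two lemmas, $S$ denotes the cell of the constructed partition that contains a uniform point $\mathbf Y$ of $T$.

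To make the whole range small, the centers have to follow the average of the values. This average moves by about $m^{-1/2}$ times the range during a round, which limits the contraction to $B_1$.

**Lemma 6.** *Let $\delta=B_1^{-K}$. Every simplex $T$ has a bisection partition of depth at most $D$ such that*

$$
\mathbb P\big(w(S)>m\delta\,w(T)\big)\le\delta^2.
$$

*Proof.* An early exit gives the required range. Otherwise, let $\mu_t$ be the average of all values after round $t$. Choose $c_t$ as a point of $c_{t-1}+\varepsilon h_t\mathbb Z$ nearest to $\mu_{t-1}$. We claim that, outside a negligible event, for every $t$,

$$
|\mu_t-c_t|\le A\varepsilon h_t\quad\text{and all values are within }7h_t/\varepsilon\text{ of }c_t.\tag{10}
$$

For $t=0$ this was shown in Sect. 4.2. Assume (10) for $t-1$. Then $c_t$ is admissible. By Lemma 1(b), the average is a martingale during round $t$. It has at most $2m$ increments, each bounded by $7h_{t-1}/(\varepsilon m)$. Since $\varepsilon^4m/B_1^2=L^4$, Azuma's inequality shows that the event $|\mu_t-\mu_{t-1}|>\varepsilon h_t/2$ is negligible. We fail on this event.

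If there is no failure, then $|\mu_t-c_t|\le\varepsilon h_t$. By Lemma 5(b), the average of the residue is within $6h_t/\varepsilon$ of $c_t$. The range of the residue is at most $h_t$, so (10) follows.

It remains to bound batch failures, because the centers now depend on the random values. Given $c_{t-1}$, there are at most $4AB_1+1\le m$ admissible grid points. Hence there are at most $m^K$ possible sequences of centers. If a batch fails in the adaptive run, it also fails in the run that has the same random inputs and has the realized centers prescribed in advance. By Lemma 5(a) and a union bound, this is negligible.

Finally, (10) gives $w(S)\le14h_K/\varepsilon\le m\delta\,w(T)$. ∎

For the jump $f=\mathbf 1_{\{\ell>0\}}$, the relevant center is zero and is known in advance, so we can use $B_2$. However, the residue may end up far from zero, and many cells may still be cut by the hyperplane. To measure how much these cells matter, define

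$$
\psi(T)=\inf\Big\{\prod_{i=0}^n(1+\theta a_i)^{-1/2}:\ \theta\in\mathbb R,\ 1+\theta a_i>0\text{ for all }i\Big\}\in[0,1].
$$

Its square is the empirical likelihood ratio [13] for the hypothesis that the values have mean zero. For $\theta>0$, the exponential representation in Lemma 1 gives

$$
\mathbb P(\ell(\mathbf Y)\le0)\le\mathbb Ee^{-\theta\sum_ia_iE_i}=\prod_i(1+\theta a_i)^{-1}.
$$

For $\theta<0$, the product bounds the opposite tail. Therefore

$$
\sigma_T\le\psi(T).\tag{11}
$$

**Lemma 7.** *Let $\delta=B_2^{-K}$. Every simplex $T$ has a bisection partition of depth at most $D$ such that $\mathbb E\psi(S)\le m^3\delta$.*

*Proof.* Write $w=w(T)$. Suppose first that the initialization ends with $|c_0|>2A\varepsilon h_0$. In that case we stop. By (7),

$$
H:=\max_i|a_i|\le|c_0|+7h_0=O(|\mu_0|/\varepsilon).
$$

Take $\theta=\mu_0/(2H^2)$ and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives $\psi(S)\le\exp(-m\mu_0^2/(8H^2))\le\delta$.

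If instead $|c_0|\le2A\varepsilon h_0$, the centers $c_1=\dots=c_K=0$ are admissible, and Lemma 5 applies. Unless the algorithm fails, the final cell has a cluster of at least four values with range at most $\delta w$, and all its other values lie in $[-2\delta w,2\delta w]$. The same description holds after an early exit.

Consider such a cell, and let $Z=\ell(\mathbf Y)$. If $Z>2\delta w$, the largest value belongs to the cluster, so all cluster values are at least $Z/2$. Take $\theta=1/(4m\delta w)$. The product of the factors $1+\theta a_i$ outside the cluster is at least $1/2$. Hence

$$
\psi(S)\le2\Big(1+\frac{|Z|}{8m\delta w}\Big)^{-2}.
$$

This also holds for $Z<-2\delta w$ by symmetry, and for $|Z|\le2\delta w$ because $\psi\le1$. The density of $Z$ is at most $2m/w$, so the right-hand side has expectation at most $64m^2\delta$. Adding the first case and the failures gives $\mathbb E\psi(S)\le64m^2\delta+\delta+\delta^2\le m^3\delta$. ∎

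## 5 Optimal rates

### 5.1 Affine integrands

**Lemma 8.** *There is $\kappa_1=\frac12\lambda_n(1-O(\eta_n))$ with the following property. For every simplex $T$, every non-constant affine $\ell$ and every $h\in(0,1]$, some bisection partition of $T$ into at most $2^Dh^{-1/\kappa_1}$ cells satisfies*

$$
\mathbb Ew(S)^2\le h^2w(T)^2,\qquad\mathbb P\big(S\text{ meets }\{\ell=y\}\big)\le h\quad\text{for all }y\in\mathbb R.
$$

*Proof.* Put $\delta=B_1^{-K}$ and $\omega=5m^2\delta$. The partition of Lemma 6 has $\mathbb Ew(S)^2\le\omega^2w(T)^2$. A cell of range at most $m\delta w(T)$ that meets $\{\ell=y\}$ lies in $\{|\ell-y|\le m\delta w(T)\}$. By Lemma 1(a), this set has probability at most $4m^2\delta$. Thus $S$ meets the hyperplane with probability at most $\omega$.

Apply Lemma 6 recursively $r$ times, where $r$ is the least non-negative integer with $\omega^r\le h$. Both estimates multiply, since a cell can meet a hyperplane only if its ancestors do. Define $\kappa_1$ by $\omega=2^{-\kappa_1D}$. The number of cells is at most $2^{rD}\le2^Dh^{-1/\kappa_1}$. By (9),

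$$
\kappa_1=\frac{K\log_2B_1-O(L)}D=\tfrac12\lambda_n(1-O(\eta_n)).\qquad∎
$$

**Theorem 1.** *There are absolute constants $n_0$ and $A_0$ such that, for $n\ge n_0$, every non-constant affine $f$, every $\alpha\in[0,1]$ and all $M\ge n!$,*

$$
c\,M^{-(1+A_0\eta_n)\lambda_n}\le C_\alpha(f,M)\le C\,M^{-(1-A_0\eta_n)\lambda_n}.
$$

*Proof.* The lower bound follows from Lemma 2 and (1). For the upper bound, apply Lemma 8 to each Kuhn simplex. This gives at most $Ch^{-1/\kappa_1}$ strata with $NV_\alpha\le NV_0\le Ch^2$. ∎

Together with Lemma 4, this shows that for $f(\mathbf y)=y_1$ and $\alpha=0$, the optimal exponent is at least $(\frac14-o(1))\log_2n$ times the greedy one.

### 5.2 Planar discontinuities

**Theorem 2.** *There are absolute constants $n_0$ and $A_0$ such that the following holds for $n\ge n_0$. Let $f=\mathbf 1_{\{\ell>0\}}$, where the hyperplane $\{\ell=0\}$ meets the interior of $\mathfrak U$. For $\alpha\in(0,1]$ and all $M\ge n!$,*

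$$
c\,M^{-2(1+A_0\eta_n)\lambda_n}\le C_\alpha(f,M)\le C\,M^{-2(1-A_0\eta_n)\lambda_n}.
$$

*The upper bound holds for every such $\ell$, and the lower bound for almost every such $\ell$. For $\alpha=0$, the same statements hold with both exponents halved.*

*Proof.* The lower bounds follow from Lemma 3, (1) and (2).

For the upper bounds, put $\Psi(T)=p_T\psi(T)$ and $\delta=B_2^{-K}$. Define $\kappa$ by

$$
2^{\kappa D}m^3\delta\,e^{64L}=\tfrac12,
$$

and let $\tau=1/(1+\kappa)$. By (9), we have $\kappa=\lambda_n(1-O(\eta_n))$ and $\kappa\le L/m$. In view of (1), (2) and (11), it suffices to achieve $\sum_S\Psi(S)\le CM^{-\kappa}$.

We first show that every $T$ with $\Psi(T)>0$ has a bisection partition into at most $2^D$ cells such that

$$
\sum_S\Psi(S)^\tau\le\vartheta\,\Psi(T)^\tau,\qquad\vartheta=e^{-\tau L/m}<1.\tag{12}
$$

For a partition into $J$ cells, Hölder's inequality gives

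$$
\sum_S\Psi(S)^\tau\le\Big(J^\kappa\sum_S\Psi(S)\Big)^\tau.\tag{13}
$$

Since $\psi(T)>0$, there are values of both signs, and the infimum defining $\psi(T)$ is attained at an interior point $\theta$. Put $u_i=1+\theta a_i$. Stationarity gives $\sum_ia_i/u_i=0$, and hence $\sum_i1/u_i=m$. Let

$$
x=\frac{\max u_i-\min u_i}{\max u_i+\min u_i}.
$$

*Case 1: $x^2>16L/m$.* Bisect an edge between a largest and a smallest $u_i$. Using the same $\theta$ in both halves gives

$$
\sum_S\Psi(S)\le\frac{\sqrt{1+x}+\sqrt{1-x}}2\,\Psi(T)\le\Big(1-\frac{x^2}8\Big)\Psi(T)\le e^{-2L/m}\Psi(T).
$$

Since $2^\kappa\le e^{L/m}$, inequality (13) yields (12).

*Case 2: $x^2\le16L/m$.* Here $x\le1/5$ and $\min u_i\le1\le\max u_i$. The numbers $z_i=1/u_i-1$ therefore satisfy $|z_i|\le5x/2$ and $\sum z_i=0$. Consequently,

$$
\ln\psi(T)=\tfrac12\sum_i\ln(1+z_i)\ge-\tfrac12\sum_iz_i^2\ge-64L.
$$

The partition of Lemma 7 has $\sum_S\Psi(S)\le m^3\delta e^{64L}\Psi(T)$. Now (12) follows from (13) and the definition of $\kappa$.

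We finish with a thresholding argument of the kind introduced in [1]. Fix $\nu\in(0,1]$. Starting from the Kuhn decomposition, apply the above refinement to every cell with $\Psi>\nu$, recursively. By (12), the sum of $\Psi^\tau$ over all cells of all generations is at most $n!/(1-\vartheta)$. Hence at most $C\nu^{-\tau}$ cells are refined. The final stratification has at most $C\nu^{-\tau}$ strata and satisfies $\sum_S\Psi(S)\le C\nu^{1-\tau}$. Since $(1-\tau)/\tau=\kappa$, the proof is complete. ∎

The quantity $\sum p_S\sigma_S$ thus decays with exponent about $\lambda_n/2$ for affine functions and about $\lambda_n$ for generic planar jumps. In the construction, this factor of two comes from aiming at a fixed level instead of a moving average.

### 5.3 Smooth functions and curved discontinuities

**Theorem 3.** *Let $n\ge n_0$, where $n_0$ is an absolute constant, and let $g\in C^2(\mathfrak U)$. Suppose that either*

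1. *$f=g$ and $\alpha\in[0,1]$; or*
2. *$f=\mathbf 1_{\{g>0\}}$, $\alpha\in(0,1]$, and $\mathbb P(|g(\mathbf Y)|\le t)\le Ct$ for all $t>0$.*

*Then*

$$
C_\alpha(f,M)\le C\,M^{-\frac4n\left(1-\frac3{\log_2n}\right)}.
$$

*If $f$ is the indicator of a ball whose boundary meets the interior of $\mathfrak U$, every stratification into $M$ convex sets has $NV_\alpha\ge cM^{-4/(n-1)}$.*

*Proof.* Following [5], we first refine isotropically and then refine against a local linearization. Let $h=2^{-i}$. The bisection rule of Maubach [10] divides the Kuhn decomposition into $n!\,h^{-n}$ simplices of diameter $\sqrt n\,h$. On each such simplex $T$, let $\ell_T$ be the affine interpolant of $g$ at the vertices. Then $|g-\ell_T|\le C_1h^2$ on $T$, and $\ell_T$ has range at most $Ch$.

Apply Lemma 8 with this $h$ on every $T$ where $\ell_T$ is non-constant. The number of strata is at most $Ch^{-n-1/\kappa_1}$. In case 1, the first estimate of that lemma gives $NV_0\le Ch^4$.

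In case 2, a stratum with $\sigma_S>0$ contains a zero of $g$, so it meets the slab $\{|\ell_T|\le C_1h^2\}$. The strata contained in their slab lie in $\{|g|\le2C_1h^2\}$ and have total volume at most $Ch^2$.

Every other stratum with $\sigma_S>0$ meets one of the hyperplanes $\{\ell_T=\pm C_1h^2\}$. By Lemma 8, these strata occupy at most a fraction $2h$ of $T$. The simplices $T$ that contain a zero of $g$ lie in $\{|g|\le Ch\}$ and have total volume at most $Ch$. Altogether, $\sum_Sp_S\sigma_S\le Ch^2$.

In both cases (1) gives $NV_\alpha\le Ch^4$, which is the exponent $4/(n+1/\kappa_1)$. The upper bound follows because $1/\kappa_1\le3n/\log_2n$ for large $n$. The lower bound is proved in Appendix B. ∎

The hyperspherical test case of [14, Sect. 5.1] is covered by both parts of the theorem. For $\alpha>0$, its optimal exponent is therefore $(4+o(1))/n$.

## 6 Conclusions

In high dimensions, midpoint bisection of simplices can improve the Cartesian variance exponent by a factor of order $\log n$ for affine functions and generic planar jumps, and no splitting rule can improve it further. For the hypersphere, with $\alpha>0$, the attainable improvement is asymptotically a factor of two. In that case, restricting the cuts to edge midpoints costs nothing to leading order. The greedy example shows that the order $(\log n)/n$ need not be reached by maximizing the immediate variance reduction.

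The construction is an existence proof, with large constants and a very large threshold dimension. For smooth integrands it uses only values of $f$ at the vertices of a coarse mesh. For jumps it uses values of $\ell$ or $g$, and samples of the indicator alone are not considered. We have not determined the exact exponents in small dimensions, nor whether the greedy exponent is of order $1/n$ for every affine function.

## Appendix A. Counting the descendants of a simplex

We show that at most $C(8n)^d$ different simplices arise from a given one by at most $d$ bisections, where $C$ depends only on $n$. The argument uses the normal form of Cartier and Foata [2].

Label the vertices $0,\dots,n$. The move $(i,i')$ replaces vertex $i$ by the midpoint of vertices $i$ and $i'$. Moves with disjoint labels commute. In a sequence of exactly $d$ moves, give a move rank 1 if no earlier move shares a label with it. Otherwise, its rank is one more than the largest rank of such an earlier move.

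Performing the moves in order of rank gives the same simplex. Moves of equal rank have disjoint labels. Every move of rank $r>1$ shares a label with a move of rank $r-1$, and we attach it to one such label. At most one move is attached to each label of each move.

The ranked moves can now be encoded as follows. Specify the set of moves of rank 1, for which there are at most $C$ choices. Then scan the moves rank by rank, in lexicographic order. For each of the $2d$ labels encountered, record whether a move is attached to it. If so, record which of the $2n$ moves containing that label it is. There are at most $C4^d(2n)^d$ such records. Summing over the smaller values of $d$ proves the claim.

## Appendix B. Convex strata for a hyperspherical discontinuity

The exponent $2/(n-1)$ is classical in the approximation of convex bodies; see, for example, [7]. We give a direct proof of the bound needed here.

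Take the center of the ball as the origin, and let $r$ be its radius. For small $t$, the shell $H=\{\mathbf y\in\mathfrak U:r<|\mathbf y|<r+t\}$ has volume at least $ct$. Let $S$ be a convex stratum that meets $H$, and fix $\mathbf x\in S\cap H$.

If $\mathbf y\in S\cap H$ and $|\mathbf x-\mathbf y|^2>4((r+t)^2-r^2)$, then $(\mathbf x+\mathbf y)/2$ lies in $S$ and inside the ball. The points of $H$ that violate this distance condition have volume at most $Ct^{(n+1)/2}$. Since $S\cap H$ itself lies outside the ball,

$$
e_S\ge2^{-n}\big(\operatorname{vol}(S\cap H)-Ct^{(n+1)/2}\big).
$$

Sum over the $M$ strata, and take $t$ to be a small constant multiple of $M^{-2/(n-1)}$. This gives $\sum_Se_S\ge cM^{-2/(n-1)}$. By (1) and (2), $NV_\alpha\ge cM^{-4/(n-1)}$.
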